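# A Sharp Small-Gap Threshold for Recursive ϵ-Greedy Sampling in Two-Action Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The recursive ϵ-greedy algorithm (REGA) of Muqattash and Hu estimates the value of a finite-horizon Markov decision process (MDP) to within half the action gap $\theta$. Its guarantee uses sample budgets that grow doubly exponentially with the stage. We determine how far the budgets can be lowered as $\theta\to0$. Let the total reward lie in $[0,1]$, fix a nonincreasing exploration schedule that vanishes and has a divergent sum, and let each call take about $\lambda/\theta^2$ exploratory samples per action. For two actions there is an explicit critical constant $\lambda^*\approx0.129$. If $\lambda\ge\lambda^*$, the worst-case bias is asymptotically at most $\theta/2$ for every fixed horizon $H$. If $\lambda<\lambda^*$, it is asymptotic to $(\kappa/2)\theta\sqrt{H/\lambda}$, with $\kappa\approx0.210$, as first $\theta\to0$ and then $H\to\infty$. This equals the worst case with no gap assumption at all. For any fixed larger number of actions the same lower bound holds, and the bound $\theta/2$ holds once $\lambda\ge\tilde\lambda\approx0.167$.

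**Keywords:** epsilon-greedy method; Markov decision process; adaptive sampling; lower bound; estimation bias; phase transition

## 1. Introduction

Take an MDP with horizon $H$, a finite set of states for each stage $i=0,\dots,H-1$, and a set $A(s)$ of at most $K$ actions at each state $s$. Given a state and an action, a simulator draws a reward $R$ and a next state $s'$. Rewards are non-negative, and unless stated otherwise their sum along every trajectory is at most 1. With $V_H^*=0$, the optimal values satisfy
$$Q_i^*(s,a)=E\left[R+V_{i+1}^*(s')\right],\qquad V_i^*(s)=\max_{a\in A(s)}Q_i^*(s,a).$$
The task is to estimate $V_0^*(s_0)$. The MDP has *action gap* $\theta$ if, at every state, the optimal action beats all others by at least $\theta$.

Sparse sampling [2] solves this task by drawing equally many successors for each action and recursing. Later methods allocate the samples adaptively, using confidence bounds [3] or learning automata (RASA, [4]). Muqattash and Hu [1] introduced REGA, which uses a variant of the ϵ-greedy rule of [5]. They proved that its error is below $\theta/2$ with high probability when the stage budgets grow so fast that their product is at least $M_0^{2^{H-1}}$, where $M_0$ is the first budget. We know of no matching lower bound.

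In a single bandit problem, greedy sampling is known to bias sample means downward [6–8], and sparse exploration is known to impair the identification of the best arm [9]. The closest analysis to ours is that of Li, Fan and Hong [10], who study greedy selection through boundary crossings of running averages. Diffusion limits have been derived for confidence-bound and Thompson sampling rules [11,12]. These works do not feed one bandit's estimate into another. For tree search, Coquelin and Munos [13] and Orseau and Munos [14] obtain lower bounds from deterministic chains with tempting exits. Our examples are also chains with exits, but they work through sampling noise.

We show that the recursion turns the downward bias into a feedback loop. Underestimation at later stages narrows the gap that the current stage sees. The optimal action is then neglected more often, which adds to the underestimation. Let $n=\lambda/\theta^2$ be the nominal number of exploratory samples per action in each call. For two actions, a fixed vanishing schedule, and $\theta\to0$, we find exactly when this loop becomes unstable.

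- For $\lambda\ge\lambda^*$, the limiting worst-case bias is at most $\theta/2$ at every fixed horizon. At $\lambda=\lambda^*$ it approaches $\theta/2$ as the horizon grows.
- For $\lambda<\lambda^*$, it grows like $\theta\sqrt H$, with the same leading constant as when no gap is assumed.

The accuracy $\theta/2$ studied in [1] is thus the exact point of breakdown. The proofs use three known tools: the occupation law of Brownian motion with drift [15,16], the total-variance argument for MDPs [17], and a discrete form of the two-valued "parabolic" martingale [18].

Section 2 recalls the algorithm. Section 3 analyzes one stage and then the recursion. Section 4 translates the result into sample budgets, and Section 5 discusses its limits.

## 2. The Algorithm

Fix a *schedule* $e_1\ge e_2\ge\dots>0$ with $e_m\to0$ and $\sum_m e_m=\infty$. REGA uses $e_m=c/\sqrt m$, and the variant called OREGA in [1] uses $e_m=c/m$. For a budget $M$, put
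$$\epsilon_m=\min\{1,|A(s)|\,e_m\},\qquad n=n(M)=\sum_{m=1}^Me_m .$$
As $M\to\infty$, we have $n\to\infty$ and $n=o(M)$.

**Algorithm 1: Recursive ϵ-greedy sampling**

**Input:** Stage $i$ and state $s$. If $i=H$, return 0.

**Initialization:** $\hat Q(a)=0$ for all $a\in A(s)$.

**For** $m=1,\dots,M$:

1. With probability $\epsilon_m$, choose $a$ uniformly (a *forced* round). Otherwise choose an action maximizing $\hat Q$ (a *greedy* round).
2. Simulate $(R,s')$ and form the sample $Y=R+\hat V_{i+1}(s')$ by a recursive call with fresh randomness.
3. Set $\hat Q(a)$ to the average of the samples taken from $a$ so far.

**Output:** $\hat V_i(s)=\max_a\hat Q(a)$.

Ties may be broken by any rule that uses past observations and independent randomness. Within a call, the samples of each action are i.i.d. in $[0,1]$, and each action is forced $n-O(1)$ times in expectation.

We call $D_i(s)=V_i^*(s)-E\hat V_i(s)$ the *deficit* of $s$. An *idle* stage has one action, zero reward and a deterministic transition. It preserves the mean of the estimate and does not increase its variance, so examples can be padded to longer horizons.

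## 3. Theoretical Analysis

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Define
$$G(x)=2E(Z-x)_+^2=2\left[(1+x^2)\Phi(-x)-x\varphi(x)\right],\qquad \tilde G(x)=G(x)+\frac1x\int_x^\infty G(y)\,dy .$$
On $[0,\infty]$, the function $G$ decreases from 1 to 0. For $F\in\{G,\tilde G\}$, the function $xF(x)$ is bounded and Lipschitz on $(0,\infty)$ and vanishes at infinity. We read $F(y/0)$ as 0. Our constants are
$$\kappa=\max_{x>0}xG(x),\qquad \lambda^*=\max_{x>0}x^2G(x)(1-G(x)),\qquad \tilde\lambda=\max_{x>0}x^2\tilde G(x)(1-\tilde G(x)).$$
Let $x_1$ and $x^*$ attain the first two maxima. Numerically, $\kappa\approx0.210$, $\lambda^*\approx0.129$, $\tilde\lambda\approx0.167$ and $x^*\approx1.05$. No proof depends on these approximations.

The first lemma collects the properties of these functions. It is proved in Appendix A.

**Lemma 1.**

*(i) Let $W$ be a standard Brownian motion, $\tau\ge0$ and $y>0$. The total time $\Gamma$ that $\tau W_t+yt$ spends below zero satisfies $P(\Gamma\ge1)=P(\Gamma>1)=G(y/\tau)$.*

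*(ii) Let $(F,\Lambda)$ be $(G,\lambda^*)$ or $(\tilde G,\tilde\lambda)$. Let $\lambda\ge\Lambda$ and $u=\frac12\big(1-\sqrt{1-\Lambda/\lambda}\big)$. If $\sigma\ge0$ and $\gamma\ge1-u+4u\sigma^2$, then*
$$\gamma F\big(\gamma\sqrt\lambda/\sigma\big)\le4u\sigma^2 .$$

*(iii) We have $\lambda^*<(x^*)^2/4$. If $0<\lambda<(x^*)^2/4$, $d\ge0$ and $4d(1-d)\lambda<\lambda^*$, then there is $\sigma\in(0,1/2]$ such that $\gamma=x^*\sigma/\sqrt\lambda$ satisfies*
$$\gamma+(1-4\sigma^2)d>1,\qquad \gamma G(x^*)>4\sigma^2d .$$

We also need the invariance principle for triangular arrays, in the following special case [19].

**Theorem 1.** *For each $M$, let $\xi_1,\xi_2,\dots$ be i.i.d. and bounded in absolute value by a constant that tends to zero as $M\to\infty$. Suppose that $nE\xi_1\to\nu\in\mathbb R$ and $n\operatorname{Var}\xi_1\to\tau^2<\infty$. Then $\sum_{j\le nt}\xi_j$ converges in distribution to $\tau W_t+\nu t$, in the topology of uniform convergence on bounded intervals.*

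We begin with a single call of Algorithm 1, whose actions we call arms.

**Lemma 2.** *Consider $k$ arms, $2\le k\le K$, whose sample distributions on $[0,1]$ may depend on $M$. Denote their means by $\mu_1\ge\dots\ge\mu_k$ and their standard deviations by $\sigma_a$, and put $\Delta=\mu_1-\mu_2$. Let $r=r_M$ satisfy $nr\to\infty$ and $\max_a\sigma_a\le r\sqrt n$. As $M\to\infty$, the output $\hat V$ has the following properties.*

*(a) $E(\hat V-\mu_1)^2=O(r^2)$ and $E(\hat V-\mu_1)_+=o(r)$.*

*(b) If $k=2$, then $\mu_1-E\hat V\le\Delta\,G(\Delta\sqrt n/\sigma_1)+o(r)$, with equality if arm 2 is constant.*

*(c) For any $k$, if $\Delta>0$, then $\mu_1-E\hat V\le\Delta\,\tilde G(\Delta\sqrt n/\sigma_1)+o(r)$.*

The choice $r=n^{-1/2}$ is always allowed. Since the lemma applies to every sequence of distributions, its error terms are uniform.

**Proof.** Passing to subsequences, we may assume that $k$ is constant and
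$$\sigma_a/(r\sqrt n)\to\tau_a\in[0,1],\qquad(\mu_a-\mu_b)/r\to\nu_{ab}\in[-\infty,\infty].$$
Draw an infinite sequence $Y_{a,1},Y_{a,2},\dots$ for each arm in advance. Let $\bar Y_a(j)$ be the average of its first $j$ terms, with $\bar Y_a(0)=0$. Doob's inequality for reverse martingales gives
$$E\sup_{j\ge J}\big(\bar Y_a(j)-\mu_a\big)^2\le4\sigma_a^2/J. \tag{1}$$

Each arm is forced $n(1+o_P(1))$ times. By Chernoff's bound, the probability that it is forced fewer than $n/2$ times is eventually at most $e^{-n/10}=o(r^2)$. Since $|\hat V-\mu_1|\le\max_a|\hat Q(a)-\mu_a|$, Equation (1) proves the first claim in (a). In particular, $(\hat V-\mu_1)/r$ is uniformly integrable, so from now on we may discard events of probability $o(1)$.

Because $e_m\to0$, we can choose integers $L$ with
$$L/n\to\infty,\qquad\sum_{m\le L}e_m=o(n).$$
Monotonicity of the schedule then gives $M/L\to\infty$. Call an arm *settled* once it has $L$ samples. At most $KL$ rounds sample an arm that is not yet settled. By (1), there is $\eta\to0$ with $\eta r\ge1/n$ such that, with probability $1-o(1)$,
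$$|\bar Y_a(j)-\mu_a|\le\eta r\quad\text{for all $a$ and all }j\ge L. \tag{2}$$

Suppose that rounds are selected by a rule depending only on the past. The $j$th selected round is forced with probability at most $Ke_j$. Markov's inequality therefore gives a deterministic $g=o(n)$ such that, for each such rule, with probability $1-o(1)$,
$$\text{at most $g$ of the first $2KL$ selected rounds are forced.} \tag{3}$$

Let $\ell$ be the largest mean of an arm that is settled at the end.

*Step 1: $\hat V=\ell+o_P(r)$.* By (2), $\hat V\ge\ell-\eta r$. For the other direction, apply (3) to the last $2KL$ rounds. More than $KL$ of them are greedy, so one of these greedy rounds samples a settled arm. Let $T$ be the first such round.

Fix arms $a\ne b$ and a number $z>0$. Let $\mathcal E$ be the event that round $T$ samples $b$ and that the final estimate of $a$ exceeds $\mu_b+zr$. The arm sampled at $T$ has mean at most $\ell$ and satisfies (2), so it suffices to show that $P(\mathcal E)\to0$.

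Let $J$ be the first index, not smaller than the number of samples of $a$ before round $T$, at which $\bar Y_a(J)\ge\mu_b-\eta r$. On $\mathcal E$, the index $J$ is at least $n/2$ and at most the final sample count of $a$. Moreover,
$$|\bar Y_a(J)-\mu_b|\le\eta r. \tag{4}$$
Indeed, at the start of round $T$ the estimate of $a$ is at most that of $b$, hence at most $\mu_b+\eta r$. Each later sample moves it by at most $2/n\le2\eta r$.

If $|\nu_{ab}|=\infty$, then (1) shows that (4) has probability $o(1)$. On $\mathcal E$, the running average of $a$ rises by at least $(z-\eta)r$ after index $J$. By (1), this has probability $o(1)$ if $\tau_a=0$. Also by (1), it occurs together with $J>Cn$ with probability $O(1/C)$. It remains to treat $\tau_a>0$, finite $\nu_{ab}$, and $J\le Cn$ for a fixed $C$.

Given all other randomness, $J$ is a stopping time for the samples of $a$. By Theorem 1, conditionally on $J<\infty$, the walk
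$$U_j=\frac1{nr}\sum_{l=1}^j(Y_{a,J+l}-\mu_b)$$
converges, at $j=\lfloor nt\rfloor$, to $\tau_aW_t+\nu_{ab}t$. This limit is continuous and takes negative values arbitrarily soon. Choose $\rho\in(0,1)$ small and then $\delta>0$ small. With limiting probability as close to 1 as we wish, $U_j<z/4$ for all $j\le\rho n$, and $U_j<-\delta$ for at least $\delta n$ of these $j$. By (4),
$$\bar Y_a(J+j)-\mu_b=\frac{nr}{J+j}\,(U_j+\zeta),\qquad|\zeta|\le C\eta .$$

For large $M$, the first property of the walk keeps this difference below $zr$ for $j\le\rho n$. Thus $\mathcal E$ requires arm $a$ to be sampled beyond index $J+\rho n$. The second property gives $\delta n$ indices on the way at which its estimate is below $\mu_b-\eta r$, and hence below the estimate of $b$. At each of them, the next sample of $a$ must be forced. Since $\delta n>g$, this contradicts (3), and Step 1 is proved.

The second claim in (a) now follows from $\ell\le\mu_1$. Along a further subsequence, $(\mu_1-\ell)/r$ converges in distribution to a finite variable $X$, and
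$$(\mu_1-E\hat V)/r\to EX .$$
Write $\nu=\nu_{12}$. Then $X$ is either 0 or at least $\nu$, and $X\in\{0,\nu\}$ if $k=2$.

*Step 2: $P(X\ge y)\le G(y/\tau_1)$ for $y>0$.* Put
$$\Theta(y)=\#\{j\ge1:\bar Y_1(j)<\mu_1-yr\}.$$
Then $\Theta(y)/n$ converges in distribution to the variable $\Gamma$ of Lemma 1(i), with $\tau=\tau_1$. For the indices up to $Cn$ this follows from Theorem 1, because the zero set of the limiting path has measure zero. By (1), a later index is counted with probability at most $4/(Cy^2)$.

Call a round *high* if $\hat Q(1)\ge\mu_1-yr$ at its start. Suppose that $\ell<\mu_1-(y+\eta)r$. By (2), a greedy high round cannot sample a settled arm, so there are at most $KL$ greedy high rounds. By (3), there are then fewer than $2KL$ high rounds, and at most $g$ of them are forced.

Hence arm 1 is forced in $n(1-o_P(1))$ rounds that are not high. Its sample counts at these rounds are distinct, so $\Theta(y)\ge n(1-o_P(1))$. Lemma 1(i) gives $P(X>y)\le G(y/\tau_1)$, and continuity in $y$ completes the step.

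If $\tau_1=0$ or $\nu=\infty$, then $X=0$ and the main terms in (b) and (c) are $o(r)$, so all claims hold. Otherwise, Step 2 gives $EX\le\nu G(\nu/\tau_1)$ for $k=2$, and in general
$$EX\le\nu G(\nu/\tau_1)+\int_\nu^\infty G(y/\tau_1)\,dy .$$
These are the inequalities in (b) and (c).

*Step 3: equality for a constant second arm.* Only the case $0<\nu<\infty$, $\tau_1>0$ remains. Arm 2 is first forced at a round $T_0=O_P(1)$, after which its estimate equals $\mu_2$. Fix $y>\nu$. For large $M$, every index $j$ counted by $\Theta(y)$ has $\bar Y_1(j)<\mu_2$, and $j<L$ by (2). After round $T_0$, arm 1 can leave such an index only in a forced round. Therefore arm 1 settles only if $\Theta(y)\le n(1+o_P(1))$.

If arm 1 does not settle, then $\ell=\mu_2$. Thus $P(X=\nu)\ge G(y/\tau_1)$, and letting $y\downarrow\nu$ proves equality. □

For the recursion we use the gap assumption of [1,4]. As in Section 1, each state belongs to one stage.

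**Assumption 1.** *Every state $s$ has an optimal action $a^*$ such that $V_i^*(s)-Q_i^*(s,a)\ge\theta$ for all $a\ne a^*$.*

**Lemma 3.** *Fix $H$ and $K$. As $M\to\infty$, the following hold uniformly over MDPs and states.*

*(i) $E(\hat V_i(s)-V_i^*(s))^2=O(1/n)$ and $D_i(s)\ge-o(n^{-1/2})$.*

*(ii) If $K=2$, then $D_0(s_0)\le(\kappa/2+o(1))\sqrt{H/n}$.*

*(iii) Let $(F,\Lambda)=(G,\lambda^*)$ if $K=2$ and $(F,\Lambda)=(\tilde G,\tilde\lambda)$ otherwise. Let $\lambda$ and $u$ be as in Lemma 1(ii). Under Assumption 1 with $\theta=\sqrt{\lambda/n}$, we have $D_i(s)\le(u+o(1))\theta$.*

**Proof.** We use backward induction and Lemma 2 with $r=n^{-1/2}$. The samples of action $a$ have mean
$$\mu_a=Q_i^*(s,a)-E_aD_{i+1}(s').$$
By induction, $\max_a\mu_a$ is within $O(n^{-1/2})$ of $V_i^*(s)$ and exceeds it by at most $o(n^{-1/2})$. Lemma 2(a) then proves (i). A state with one action returns a plain average, and satisfies all the one-stage bounds used here trivially.

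Fix an optimal policy, with action $a^*$ at $s$. Let $v_i(s)\le1/4$ be the variance of its total reward from $s$, and let $\omega_i(s)^2=\operatorname{Var}_{a^*}(R+V_{i+1}^*(s'))$. The law of total variance and (i) give
$$v_i(s)=\omega_i(s)^2+E_{a^*}v_{i+1}(s'),\qquad\sigma_{a^*}=\omega_i(s)+O(n^{-1/2}). \tag{5}$$

For (ii), Lemma 2(b) gives $\mu_{a^*}-E\hat V_i(s)\le\kappa\sigma_{a^*}/\sqrt n+o(n^{-1/2})$. If $a^*$ has the larger mean, this follows from the definition of $\kappa$. Otherwise it follows from $G\le1$. Summing along the optimal policy and using Cauchy–Schwarz and (5),
$$\sqrt n\,D_0(s_0)\le\kappa\,E\sum_{i<H}\omega_i(s_i)+o(1)\le\kappa\sqrt{Hv_0(s_0)}+o(1).$$

For (iii), we prove the stronger bound $D_i(s)\le4u\theta v_i(s)+o(\theta)$. Assume it at stage $i+1$, and write $\omega=\omega_i(s)$. Then
$$E_{a^*}D_{i+1}(s')\le4u\theta\big(v_i(s)-\omega^2\big)+o(\theta)\le\theta(u-4u\omega^2)+o(\theta). \tag{6}$$
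By (i), every other action has $\mu_a\le V_i^*(s)-\theta+o(\theta)$. So $a^*$ is arm 1, and $\gamma=\Delta/\theta$ satisfies
$$\gamma\ge1-u+4u\sigma_{a^*}^2-o(1).$$
The map $\gamma\mapsto\gamma F(\gamma\sqrt\lambda/\sigma)$ is Lipschitz uniformly in $\sigma$. Lemmas 2 and 1(ii) therefore give
$$\mu_{a^*}-E\hat V_i(s)\le4u\theta\omega^2+o(\theta).$$
Adding the first inequality in (6) closes the induction. □

Our examples are *stopping problems*. Each state has a *continue* action and possibly a *stop* action, which ends the process with a deterministic payoff. The only reward is paid on termination, after which the process stays in an absorbing state. The first example starts the feedback loop.

**Lemma 4.** *Let $0<\lambda<(x^*)^2/4$ and $\theta=\sqrt{\lambda/n}$. Let $\bar d\ge0$, and suppose that $4d(1-d)\lambda<\lambda^*$ for all $d\in[0,\bar d]$. There is a horizon $h$, independent of $M$, such that for all large $M$ some stopping problem of horizon $h$ satisfies Assumption 1, has value $1/2$, and has deficit greater than $\bar d\theta$.*

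In particular, every $\bar d$ is allowed when $\lambda<\lambda^*$.

**Proof.** The inequalities in Lemma 1(iii) are strict and continuous in $d$. By compactness, there is $\alpha>0$ such that, for each $d\in[0,\bar d]$, we can choose $\sigma$ there with $\gamma G(x^*)\ge4\sigma^2d+\alpha$. Start with $d_0=0$. While $d_j\le\bar d$, choose such a pair $(\sigma_j,\gamma_j)$ for $d_j$ and put
$$d_{j+1}=(1-4\sigma_j^2)d_j+\gamma_jG(x^*)\ge d_j+\alpha .$$
Then $d_h>\bar d$ for some $h$.

Define states $t_h,\dots,t_1$, with $t_h$ initial. A move to $t_0$ means termination with payoff $1/2$. The actions at $t_{j+1}$ are as follows.

- *Continue* terminates with payoff 1 or payoff 0, each with probability $2\sigma_j^2$. Otherwise it moves to $t_j$.
- *Stop* pays $\frac12-\theta\big(\gamma_j+(1-4\sigma_j^2)d_j\big)$.

All payoffs lie in $[0,1]$ for large $M$. Every $t_j$ has value $1/2$, and stopping loses more than $\theta$ by Lemma 1(iii).

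Suppose that $t_j$ has deficit $(d_j+o(1))\theta$, as is true for $j=0$. At $t_{j+1}$, the mean of a continuation sample exceeds the stopping payoff by $\Delta=(\gamma_j+o(1))\theta$. Its standard deviation tends to $\sigma_j$, because the estimate at $t_j$ tends to $1/2$ in mean square by Lemma 3(i). The argument of $G$ in Lemma 2(b) thus tends to $x^*$, and $t_{j+1}$ has deficit $(d_{j+1}+o(1))\theta$. □

Let $\mathrm{Bias}_K(M,H,\theta)$ be the supremum of $|E\hat V_0(s_0)-V_0^*(s_0)|$ over MDPs with horizon $H$ and at most $K$ actions that satisfy Assumption 1. Taking $\theta=0$ removes the assumption. Our main result is the following.

**Theorem 2.** *Fix a schedule as in Section 2 and $\lambda>0$. Put $\theta=\sqrt{\lambda/n}$.*

*(a) If $\lambda\ge\lambda^*$, then for every fixed $H$,*
$$\limsup_{M\to\infty}\frac{\mathrm{Bias}_2(M,H,\theta)}\theta\le\frac{1-\sqrt{1-\lambda^*/\lambda}}2\le\frac12 .$$
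*If also $\lambda<(x^*)^2/4$, and in particular if $\lambda=\lambda^*$, the first inequality becomes an equality in the limit $H\to\infty$. For any fixed $K$, the upper bound holds with $\tilde\lambda$ in place of $\lambda^*$ when $\lambda\ge\tilde\lambda$.*

*(b) If $\lambda<\lambda^*$, and $M,H\to\infty$ with $H=o(n)$, then for every $K\ge2$,*
$$\mathrm{Bias}_K(M,H,\theta)\ge\Big(\frac\kappa2-o(1)\Big)\sqrt{\frac Hn}=\Big(\frac\kappa2-o(1)\Big)\,\theta\sqrt{\frac H\lambda}.$$
*The examples are stopping problems with at most two nonterminal states per stage.*

*(c) For every fixed $H$, $\mathrm{Bias}_2(M,H,0)\le(\kappa/2+o(1))\sqrt{H/n}$. Consequently, for $\lambda<\lambda^*$,*
$$\lim_{H\to\infty}\ \limsup_{M\to\infty}\ \frac{\mathrm{Bias}_2(M,H,\theta)}{\theta\sqrt H}=\frac{\kappa}{2\sqrt\lambda},$$
*and the same holds with $\liminf$ in place of $\limsup$.*

**Proof.** The upper bounds in (a) and (c) are Lemma 3. For the equality in (a), apply Lemma 4 with any $\bar d<\frac12(1-\sqrt{1-\lambda^*/\lambda})$ and pad with idle stages.

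For (b), we first make the deficit exceed $\theta$, after which Assumption 1 no longer restricts the stopping payoffs. We then spread the available variance evenly over the remaining stages.

Fix $\delta\in(0,1/2)$. Lemma 4 gives a problem of fixed horizon $h$ whose initial state $t$ has value $1/2$ and deficit above $\theta/\delta$. Put $N=H-h-1$ and define $w_j>0$ by
$$w_j^2=\frac{(1-\delta)^2}4-j\,\frac{1-2\delta}{4N},\qquad j=0,\dots,N.$$
Then $w_j\ge w_N=\delta/2$. Working backward in time, we construct states $s_j^\pm$ with values $\frac12\pm w_j$ and deficits at least $\theta$. If a deficit ever exceeds $\sqrt{H/n}$, we make that state initial, pad with idle stages, and are done. So assume that this never happens.

The states $s_0^\pm$ have one action, which moves to $t$ with probability $\delta$. Otherwise it terminates, with payoff 1 from $s_0^+$ and payoff 0 from $s_0^-$. Their values and deficits are as required.

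From $s_{j+1}^\pm$, *continue* moves to $s_j^\mp$ with probability $q_j=\frac12(1-w_{j+1}/w_j)$ and to $s_j^\pm$ otherwise. Its true value is $\frac12\pm w_{j+1}$. Let $\mu$ and $\sigma$ be the actual mean and standard deviation of a continuation sample at this state, and let *stop* pay
$$\mu-x_1\sigma/\sqrt n .$$
This payoff lies in $[0,1]$ for large $M$, since $\mu\ge\delta/2-\sqrt{H/n}$. Both successors have deficit at least $\theta$, so $\mu$ is at least $\theta$ below the true value of continuing. Hence continuing is optimal, and Assumption 1 holds.

The expected estimates at $s_j^+$ and $s_j^-$ differ by at least $2w_j-\sqrt{H/n}=2w_j(1-o(1))$. Conditioning on the successor gives, uniformly in $j$,
$$\sigma^2\ge(1-o(1))\,4q_j(1-q_j)w_j^2=(1-o(1))\frac{1-2\delta}{4N}.$$
Since $H=o(n)$, Lemma 2(b) applies with $r=\sigma/\sqrt n$, uniformly over these states. It shows that the expected estimate is $\mu-(\kappa+o(1))\sigma/\sqrt n$. The smaller of the two deficits therefore increases at each level by at least
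$$(\kappa-o(1))\sqrt{\frac{1-2\delta}{4Nn}} .$$
After $N\sim H$ levels, the deficit is at least $(\kappa/2-o(1))\sqrt{(1-2\delta)H/n}$. Letting $\delta\downarrow0$ proves (b).

Finally, suppose that the lower bound in the iterated limit of (c) failed along a sequence of horizons. Choosing for each $H$ a violating budget with $n\ge H^2$ would contradict (b). □

## 4. Sample Budgets

### 4.1. Accuracy of Half the Gap

We return to the criterion of [1, Thm. 2]. Give the initial call its own budget $M_0$, and every other call the budget $M$.

**Corollary 1.** *Let $\theta=\sqrt{\lambda/n(M)}$ and $M\to\infty$. Let $p$ be the infimum of $P(|\hat V_0(s_0)-V_0^*(s_0)|<\theta/2)$ over two-action MDPs of a fixed horizon $H$ that satisfy Assumption 1.*

*(i) If $\lambda>\lambda^*$ and $n(M_0)\theta^2\to\infty$, then $p\to1$ for every $H$. The same holds for any fixed number of actions if $\lambda>\tilde\lambda$.*

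*(ii) If $\lambda<\lambda^*$, there is $H_0(\lambda)$ such that $p\to0$ for every $H\ge H_0(\lambda)$, whatever the choice of $M_0$.*

**Proof.** For (i), Lemma 3 places the largest arm mean at $s_0$ within $(u+o(1))\theta$ of $V_0^*(s_0)$, where $u<1/2$. By Lemma 2(a), the output differs from that mean by $O(n(M_0)^{-1/2})=o(\theta)$ in root mean square.

For (ii), take Lemma 4 with $\bar d=1$ and put at least two idle stages in front. The deficit exceeds $\theta$, and the output has variance at most $1/M=o(\theta^2)$. Chebyshev's inequality finishes the proof. □

In the small-gap limit, then, a single budget that does not depend on $H$ suffices at all stages after the first.

### 4.2. Bounded Stage Rewards

The analysis in [1] bounds each reward by $R_{\max}$. Put $B=R_{\max}H$ and $\theta=B\sqrt{\lambda/n}$. Our upper bounds apply to this class after division by $B$.

The threshold is also unchanged. Given $\lambda<\lambda^*$, choose $\delta\in(0,1)$ with $\lambda'=\lambda/(1-\delta)^2<\lambda^*$, and build an example for $\lambda'$ with horizon $h=\lfloor\delta H\rfloor$. Replace each payoff $v$ by a deterministic one-action path that pays $vR_{\max}$ in each of the last $H-h$ stages. Algorithm 1 evaluates such paths exactly. All values, gaps and estimates are therefore multiplied by $R_{\max}(H-h)\ge(1-\delta)B$, and the gap is at least $\theta$.

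Thus Corollary 1 holds in this class, with a larger $H_0$. Theorem 2(b) holds with the extra factor $(1-\delta)\sqrt\delta$. Its condition $H=o(n)$ is automatic when $\theta/R_{\max}$ stays bounded and $H\to\infty$. Table 1 gives the resulting budgets.

**Table 1.** Critical budget per call for two actions, with $c$ fixed and $\theta/B\to0$.

| Algorithm | $e_m$ | $n(M)$ | Critical $M$ |
|---|---|---|---|
| REGA | $c/\sqrt m$ | $\sim2c\sqrt M$ | $\sim(\lambda^*/(2c))^2(B/\theta)^4$ |
| OREGA | $c/m$ | $\sim c\log M$ | $\exp\big((\lambda^*/c+o(1))(B/\theta)^2\big)$ |

### 4.3. The Role of the Greedy Rounds

The growth in Theorem 2(b) is caused by the greedy rounds. If each action simply receives $\lceil n\rceil$ samples, far fewer simulations are used, yet the limiting bias grows at most logarithmically in $H$ for every $\lambda>0$.

**Proposition 1.** *Let $K\ge2$, and suppose that Assumption 1 holds with $\theta=\sqrt{\lambda/n}$. Sparse sampling with $N=\lceil n\rceil$ samples per action satisfies*
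$$0\le\frac{E\hat V_0(s_0)-V_0^*(s_0)}\theta\le\frac{(1+H\theta)^2\log(HK)}{8\lambda}+\frac1{\log(HK)}.$$

**Proof.** The lower bound follows from Jensen's inequality by induction. For $\beta>0$, write $\Psi(Y)=\beta^{-1}\log Ee^{\beta Y}$, and let $Y_a$ be a sample of action $a$. At any state,
$$Ee^{\beta\hat V}\le\big(Ee^{\beta N\hat V}\big)^{1/N}\le\Big(\sum_ae^{\beta N\Psi(Y_a)}\Big)^{1/N}.$$
Hence
$$\Psi(\hat V)\le\max_a\big(\Psi(Y_a)+\theta\mathbf 1\{a\ne a^*\}\big)+\frac{Ke^{-\beta N\theta}}{\beta N}.$$
Follow the policy that attains these maxima. Let $S$ be its total reward plus $\theta$ for each suboptimal action taken. Then $ES\le V_0^*(s_0)$ by Assumption 1, and $0\le S\le1+H\theta$. Iteration and Hoeffding's lemma give
$$E\hat V_0(s_0)\le\Psi(S)+\frac{HKe^{-\beta N\theta}}{\beta N}\le V_0^*(s_0)+\frac{\beta(1+H\theta)^2}8+\frac{HKe^{-\beta N\theta}}{\beta N}.$$
Take $\beta=\log(HK)/(N\theta)$. □

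## 5. Discussion

For two actions and small gaps, the inner budgets in [1] can be lowered to any level above $\lambda^*(R_{\max}H/\theta)^2$ exploratory samples per action, and the constant cannot be reduced uniformly in the horizon. Below it, the worst-case bias is of order at least $\theta\sqrt H$. The constant is the same for every schedule in Section 2. The $1/\sqrt m$ schedule of [1] reaches it with a budget polynomial in $1/\theta$, while the $1/m$ schedule with fixed $c$ needs an exponential one.

Our upper bounds for Algorithm 1 hold with $H$ fixed as $M\to\infty$, and they give no rate of convergence. The schedule is fixed in advance, so constant exploration rates and schedules tuned to $\theta$, as in [5], are not covered. The lower bounds concern this algorithm and do not restrict other planners. For more than two actions, the behavior for $\lambda^*\le\lambda<\tilde\lambda$ remains open.

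## Appendix A. Proof of Lemma 1

(i) The case $\tau=0$ is immediate. Otherwise put $x=y/\tau$, and for $\alpha>0$ put $z=\sqrt{x^2+2\alpha}$. The occupation time has the known Laplace transform $Ee^{-\alpha\Gamma}=2x/(x+z)$; see [15], or [16, Thm. 1] applied to Brownian motion with drift $x$.

Since $G'(v)=-4[\varphi(v)-v\Phi(-v)]$, the distribution with tail $t\mapsto G(x\sqrt t)$ has density
$$2x\left[\varphi(x\sqrt t)/\sqrt t-x\Phi(-x\sqrt t)\right].$$
Its Laplace transform is
$$2x\left[\frac1z-\frac{x}{z(z+x)}\right]=\frac{2x}{x+z}.$$
It is therefore the distribution of $\Gamma$.

(ii) We may assume $\sigma>0$. Put $x=\gamma\sqrt\lambda/\sigma$ and $t=4u\sigma^2/\gamma\in(0,1)$. The hypothesis says that $\gamma(1-t)\ge1-u$. Multiplying by $\gamma t=4u\sigma^2$ gives
$$x^2t(1-t)\ge4u(1-u)\lambda=\Lambda .$$
If $F(x)>t$, then $F(x')=t$ for some $x'>x$, because $F$ is continuous and vanishes at infinity. This gives $(x')^2F(x')(1-F(x'))>\Lambda$, contrary to the definition of $\Lambda$. Hence $F(x)\le t$, which is the claim.

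(iii) At the point where $G=1/2$, the derivative of $x^2G(1-G)$ is $x/2>0$. Thus $G(x^*)\ne1/2$, and so $\lambda^*<(x^*)^2/4$.

The second required inequality is equivalent to $\sigma<\bar\sigma$, where $\bar\sigma=x^*G(x^*)/(4d\sqrt\lambda)$ and $\bar\sigma=\infty$ for $d=0$. If $\bar\sigma>1/2$, take $\sigma=1/2$. The first inequality then reads $x^*/(2\sqrt\lambda)>1$, which holds. If $\bar\sigma\le1/2$, then at $\sigma=\bar\sigma$ we have
$$\gamma-4\sigma^2d=\gamma\,(1-G(x^*))=\frac{\lambda^*}{4d\lambda}>1-d .$$
Any $\sigma$ slightly below $\bar\sigma$ satisfies both inequalities. □
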